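\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MS}{\mathcal{MS}}
\newcommand{\GL}{\mathcal{GL}}
\newcommand{\tA}{\widetilde{A}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Simultaneous diagonalization by completing the square]{Simultaneous
diagonalization of complex symmetric matrices via congruence, by completing
the square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bustamante, Mellon and Velasco showed that complex symmetric matrices
$A_1,\ldots,A_m$ are simultaneously \emph{diagonalizable via congruence}
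exactly when their common kernel is as large as the rank of their pencil
permits and certain reduced matrices are simultaneously \emph{diagonalizable
via similarity}. We give a short, self-contained proof of this theorem.
Lagrange's reduction of one quadratic form is applied to all the forms at
once, and no decomposition into eigenspaces is needed. The argument also
gives a criterion that mentions neither pencils nor kernels.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to give a simpler proof of the theorem of
Bustamante, Mellon and Velasco \cite{BMV} that decides, for complex symmetric
$n\times n$ matrices $A_1,\ldots,A_m$, whether some invertible $P$ makes
\[
P^TA_1P,\ \ldots,\ P^TA_mP\quad\text{all diagonal.}
\]
This is known as the SDC problem. Their theorem converts it into the familiar
problem of finding a basis of common eigenvectors for related matrices
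$L_1,\ldots,L_m$. They were led to it by the question of recognising
evolution algebras \cite{BMV2}, and they also describe its role in blind
source separation.

The case of two matrices goes back to Weierstrass; see \cite{Won}, \cite{HHJ}
and \cite[Theorem 4.5.17]{HJ} for later treatments. Since \cite{BMV} there
have been versions for real matrices \cite{NNLS,Gom}, for Hermitian matrices
\cite{LN,WJ} and over arbitrary fields \cite{CGMM}. Complex families with an
invertible member are also treated in \cite{KS}, by way of a generic linear
combination. The most economical proof of the full theorem known to us is
obtained from the work of Cabrera Casado, Gil Canto, Mart\'in Barquero and
Mart\'in Gonz\'alez \cite[Lemmas 1 and 2, Proposition 2, Theorem 2]{CGMM}.
Like \cite{BMV}, it reduces to the case where some linear combination $B$ of
the matrices is invertible, and then takes three steps:
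\begin{enumerate}
\item[(a)] the common eigenvectors of the $L_j$ are grouped into joint
eigenspaces with distinct lists of eigenvalues;
\item[(b)] these spaces are shown to be mutually orthogonal for $B$;
\item[(c)] on each of them, $B$ is diagonalized by quoting a theorem about a
single form (Takagi's factorization in \cite{BMV}, and Lagrange's theorem on
the existence of orthogonal bases in \cite{CGMM}).
\end{enumerate}
The recent proof of Gomes \cite{Gom} for real non-degenerate families takes
the same three steps.

For $m=1$ the theorem of \cite{BMV} \emph{is} Lagrange's theorem, so every
proof has to contain or quote that much. Our point is that almost nothing
more is needed. We regard the $m$ forms as one product with values in $\C^m$,
and call a vector \emph{thin} if all its products lie on one line. Common
eigenvectors of the $L_j$ are thin. The textbook proof of Lagrange's theorem
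works for any symmetric product on a space spanned by thin vectors, with one
added observation: two lines through the origin that share a non-zero vector
are equal. Steps (a) and (b) then disappear, and the theorem quoted in (c) is
proved along the way. We read off the necessity of the conditions from a
single factorization, without a separate non-singular case.

The induction that we use is Lagrange's method of completing the square.
Splitting off the common kernel is taken from \cite{BMV}, and our proof of
necessity is a condensed form of arguments in \cite{BMV} and
\cite[Theorem 4]{LN}. The rank-one condition behind thinness occurs in the
work of Boudi, Cabrera Casado and Siles Molina \cite[Theorem 2.4]{BCS}. There
it identifies the vectors of non-zero square that belong to a natural basis,
in an algebra already known to have such a basis. Here it is used to prove
that the basis exists, a use that we have not seen elsewhere.

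Section \ref{sec:notation} fixes the notation. Section \ref{sec:solve}
contains the whole proof, followed by a procedure for constructing $P$ and an
example. Section \ref{sec:discussion} records some by-products.

\section{Notation}\label{sec:notation}

We write $\M_n$ for the complex $n\times n$ matrices, and $\MS_n$ and $\GL_n$
for the symmetric and the invertible ones. The zero and identity matrices are
$0_n$ and $I_n$. Matrices of size $0$ are allowed, and count as invertible
and diagonal.

\begin{definition}
Matrices $A_1,\ldots,A_m\in\M_n$ are \emph{simultaneously diagonalizable via
congruence} (SDC) if, for some $P\in\GL_n$, every $P^TA_jP$ is diagonal.
\end{definition}

\begin{definition}
Matrices $L_1,\ldots,L_m\in\M_n$ are \emph{simultaneously diagonalizable via
similarity} (SDS) if, for some $P\in\GL_n$, every $P^{-1}L_jP$ is diagonal;
equivalently, if $\C^n$ has a basis of common eigenvectors.
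\end{definition}

\begin{definition}
A \emph{symmetric product} on a finite-dimensional complex vector space $V$
is a bilinear map $(x,y)\mapsto x*y$ from $V\times V$ to some vector space,
such that $x*y=y*x$. A basis $p_1,\ldots,p_n$ of $V$ is \emph{orthogonal} if
$p_i*p_k=0$ whenever $i\neq k$. A vector $v\in V$ is \emph{thin} if the
subspace $v*V:=\{v*x:x\in V\}$ has dimension at most one.
\end{definition}

Matrices $A_1,\ldots,A_m\in\MS_n$ define a symmetric product on $\C^n$ by
\begin{equation}\label{eq:product}
x*y:=(x^TA_1y,\ldots,x^TA_my)\in\C^m.
\end{equation}
If $P$ has columns $p_1,\ldots,p_n$, then $p_i*p_k$ lists the $(i,k)$ entries
of the matrices $P^TA_jP$. So $A_1,\ldots,A_m$ are SDC if, and only if, this
product has an orthogonal basis.

\section{Solving the SDC problem by completing the square}\label{sec:solve}

\subsection{Spaces spanned by thin vectors}

For a product with scalar values every vector is thin, and the next lemma and
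its proof are Lagrange's.

\begin{lemma}\label{lem:thin}
Let $*$ be a symmetric product on $V$. If the thin vectors span $V$, then $V$
has an orthogonal basis.
\end{lemma}

\begin{proof}
We first observe that
\begin{equation}\label{eq:key}
\text{if $u,v$ are thin and $u*v\neq0$, then $au+bv$ is thin for all
$a,b\in\C$.}
\end{equation}
Indeed, $u*V$ and $v*V$ both contain $u*v=v*u$, so they are the same line,
and this line contains $(au+bv)*V$.

We use induction on $\dim V$. If the product is identically zero, any basis
will do. Otherwise, since the thin vectors span, there are thin $u,v$ with
\[
0\neq 2\,(u*v)=(u+v)*(u+v)-u*u-v*v.
\]
So one of $u$, $v$, $u+v$, call it $p$, satisfies $p*p\neq0$, and $p$ is thin
by \eqref{eq:key}. Hence
\begin{equation}\label{eq:t}
p*x=t(x)\,(p*p),\qquad x\in V,
\end{equation}
for a linear functional $t$ with $t(p)=1$.

The map $x\mapsto x-t(x)p$ projects $V$ onto the hyperplane $H:=\ker t$. It
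takes each thin vector $x$ to a thin vector, because either $t(x)=0$, or
$p*x\neq0$ and \eqref{eq:key} applies. Thus $H$ is spanned by thin vectors,
and these remain thin when the product is restricted to $H$. By induction $H$
has an orthogonal basis. As $p\notin H$ and $p*H=\{0\}$, adjoining $p$ gives
an orthogonal basis of $V$.
\end{proof}

\subsection{The SDC problem for pencils of any rank}

We recall from \cite{BMV} the objects that appear in the theorem.

\begin{definition}
The \emph{pencil} of $A_1,\ldots,A_m\in\MS_n$ is
$A(\lambda):=\sum_{j=1}^m\lambda_jA_j$, for $\lambda\in\C^m$, and their
\emph{maximum pencil rank} is $r:=\max_\lambda\rank A(\lambda)$. Pencils of
other families are denoted in the same way.
\end{definition}

Fix any $\lambda_0\in\C^m$ with $\rank A(\lambda_0)=r$, and put
$K:=\bigcap_{j=1}^m\ker A_j$. If $\dim K=n-r$, then there is $Q\in\GL_n$ with
\begin{equation}\label{eq:Q}
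Q^TA_jQ=\tA_j\oplus0_{n-r},\qquad \tA_j\in\MS_r,\quad 1\leq j\leq m.
\end{equation}
To see this, let the last $n-r$ columns of $Q$ be a basis of $K$. The last
$n-r$ columns of $Q^TA_jQ$ then vanish, and so do its last $n-r$ rows, by
symmetry. For any $Q\in\GL_n$ satisfying \eqref{eq:Q} we have
$\rank\tA(\lambda_0)=\rank A(\lambda_0)=r$, so $\tA(\lambda_0)$ is
invertible.

\begin{definition}\label{def:L}
When $\dim K=n-r$, fix any $Q\in\GL_n$ satisfying \eqref{eq:Q}. The
\emph{reduced matrices} are
\[
L_j:=\tA(\lambda_0)^{-1}\tA_j\in\M_r,\qquad 1\leq j\leq m.
\]
\end{definition}

We can now prove the main theorem of \cite{BMV}. The proof is valid for every
choice of $\lambda_0$ and $Q$.

\begin{theorem}[Bustamante, Mellon and Velasco]\label{thm:main}
Matrices $A_1,\ldots,A_m\in\MS_n$ of maximum pencil rank $r$ are SDC if, and
only if,
\[
\dim\Big(\bigcap_{j=1}^m\ker A_j\Big)=n-r
\quad\text{and}\quad L_1,\ldots,L_m\ \text{are SDS.}
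\]
\end{theorem}

\begin{proof}
Suppose that $A_1,\ldots,A_m$ are SDC, so that $A_j=X^TD_jX$ with $X$
invertible and every $D_j$ diagonal. Whenever the $i$th diagonal entry is
zero in all the $D_j$, delete the $i$th row and column of each $D_j$ and the
$i$th row of $X$. We still have $A_j=X^TD_jX$, where $X$ now has $s$ linearly
independent rows, say. Since $X$ is surjective and $X^T$ is injective,
$\rank A(\lambda)=\rank D(\lambda)$ for all $\lambda$. Moreover
$\det D(\lambda)$ is a product of non-zero linear forms, so it does not
vanish identically. Hence $s=r$. In the chain
\[
\ker X\subseteq K\subseteq\ker A(\lambda_0)
\]
both ends therefore have dimension $n-r$, and so $\dim K=n-r$. Let $Y\in\M_r$
consist of the first $r$ columns of $XQ$. Then $\tA_j=Y^TD_jY$ by
\eqref{eq:Q}. As $\tA(\lambda_0)=Y^TD(\lambda_0)Y$ is invertible, so are $Y$
and $D(\lambda_0)$, and the matrices
\[
L_j=Y^{-1}\big(D(\lambda_0)^{-1}D_j\big)Y,\qquad 1\leq j\leq m,
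\]
are SDS.

Conversely, suppose that $\dim K=n-r$ and that $L_1,\ldots,L_m$ are SDS. Give
$\C^r$ the product \eqref{eq:product} defined by $\tA_1,\ldots,\tA_m$. If
$L_jv=\alpha_jv$ for all $j$, then $\tA_jv=\alpha_j\tA(\lambda_0)v$, whence
\[
x*v=\big(x^T\tA(\lambda_0)v\big)\,(\alpha_1,\ldots,\alpha_m),
\qquad x\in\C^r.
\]
So the common eigenvectors are thin, and they span $\C^r$. Lemma
\ref{lem:thin} provides $S\in\GL_r$ with every $S^T\tA_jS$ diagonal. For
$P:=Q(S\oplus I_{n-r})$, every $P^TA_jP=S^T\tA_jS\oplus0_{n-r}$ is then
diagonal.
\end{proof}

\subsection{A procedure to construct the congruence}

When the conditions of Theorem \ref{thm:main} hold, the proof produces the
columns of $S$ as follows. Start with a list of common eigenvectors of the
$L_j$ that spans $\C^r$. Their order is irrelevant, and their eigenvalues are
never compared.
\begin{enumerate}
\item Choose $p$ in the list with $p*p\neq0$. If there is none, choose $u,v$
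in the list with $u*v\neq0$ and put $p:=u+v$.
\item Record $p$ as the next column of $S$, and replace each $x$ in the list
by $x-t(x)p$, with $t$ as in \eqref{eq:t}.
\item Repeat until $r$ columns have been recorded.
\end{enumerate}
Step (1) cannot fail before then, since a remaining non-zero vector would
have zero product with all of $\C^r$, whereas $\tA(\lambda_0)$ is invertible.

\begin{example}[$n=3$, $m=2$]
Let
\[
A_1=\begin{pmatrix}1&1&1\\1&0&0\\1&0&1\end{pmatrix},\qquad
A_2=\begin{pmatrix}1&0&1\\0&0&0\\1&0&1\end{pmatrix}.
\]
Since $A_1$ is invertible, we take $\lambda_0=(1,0)$ and $Q=I_3$. Then
$L_1=I_3$, and $L_2$ has the eigenvectors $u=(1,0,-1)^T$, $v=(0,1,0)^T$ and
$w=(0,0,1)^T$. The only non-zero products among these are $u*v=(1,0)$ and
$w*w=(1,1)$. We first record $w$, which leaves $u$ and $v$ unchanged. Both
have square zero, so we next record $u+v$, which replaces them by
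$\pm\frac12(u-v)$. After rescaling the last vector, the matrix $P$ with
columns $w$, $u+v$, $u-v$ gives
\[
P^TA_1P=\diag(1,2,-2),\qquad P^TA_2P=\diag(1,0,0).
\]
\end{example}

\section{Discussion}\label{sec:discussion}

The converse of Lemma \ref{lem:thin} is immediate, because each member $p$ of
an orthogonal basis satisfies $p*V=\C\,(p*p)$. For the product
\eqref{eq:product}, the space $v*\C^n$ is the row space of the matrix with
columns $A_1v,\ldots,A_mv$. This gives a criterion in which no pencil, kernel
or inverse appears.

\begin{corollary}\label{cor}
Matrices $A_1,\ldots,A_m\in\MS_n$ are SDC if, and only if, $\C^n$ is spanned
by the vectors $v$ with $\rank\,[\,A_1v\mid\cdots\mid A_mv\,]\leq1$.
\end{corollary}

The lemma also applies directly to the question that motivated \cite{BMV}. An
evolution algebra is a commutative algebra whose multiplication has an
orthogonal (or \emph{natural}) basis. So a finite-dimensional commutative
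algebra is an evolution algebra if, and only if, it is spanned by elements
whose multiplication operators have rank at most one.

Finally, the only property of $\C$ used in Lemma \ref{lem:thin} and Corollary
\ref{cor} is that it is a field in which $2\neq0$. Theorem \ref{thm:main}
uses in addition that a non-zero polynomial does not vanish identically. The
same proof therefore works over every infinite field of characteristic other
than $2$, with SDC and SDS understood over that field. In particular it
covers the real case, for which see \cite{NNLS,CGMM,Gom}.

\end{document}
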